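# A Sharp Minimax Threshold for Cross-Semantic Transfer from Many Weak Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-semantic transfer learning borrows coefficient values from a source whose features are not aligned with those of the target. Its existing theory needs a source accurate enough to tell distinct values apart. We determine how far this requirement can be relaxed when there are many sources. Each of $K$ sources carries the target's $m$ distinct coefficients in its own unknown order, and its standard error is $L$ times the minimal gap. We assume isotropic Gaussian designs, Gaussian noise, known supports, $1\ll L\ll m$, and sources of size $n_s\gg m+\log K$. The target resolves the gap and has size $n_se^{o(L)}$. If $(\log K)/L\to\ell$, the ratio of the minimax risk to the target-only least-squares risk tends to $1-c^{-1}(\ell)$ for $\ell<c(1)$, and to zero for $\ell>c(1)$. The concave function $c$ is given by a variational formula, and $4.63<c(1)\le2\pi$. The critical gap is therefore $c(1)/\log K$ source standard errors. Products over the coordinates of each source attain the limit, and a permanent inequality shows that no other statistic does better.

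*Keywords:* Transfer Learning, Minimax Lower Bound, Unknown Permutation, Orbit Recovery, Permanent

## 1 Introduction

Transfer learning uses related studies to improve estimation in a target study. In linear regression, most methods compare coefficients attached to the same feature (Bastani, 2021; Li et al., 2022). Recent work treats adaptation to several sources (Chakraborty and Maity, 2026) and sources with missing covariates (Zheng et al., 2026). In these settings the correspondence between features is known.

Jiang et al. (2025) dispense with that correspondence. Their Cross-Semantic Transfer Learning (CSTL) method can fuse any target coefficient with any source coefficient. Their Theorem 2 shows that it attains an oracle estimator when, among other conditions, unequal values differ by at least

$$
\Delta\gtrsim\max\Big\{\sqrt{\log d_t/n_t},\ \sqrt{\log d_s/n_s}\Big\}.\tag{1}
$$

Here $n_t,n_s$ are the target and source sample sizes, and $d_t,d_s$ are the dimensions. The second term is harmless for one large source. It matters when the auxiliary data come from many small studies. Aligned studies could be pooled before (1) is checked. Unaligned studies cannot be stacked, and each may be too noisy to be matched to the target. We ask how much such studies are worth.

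The closest earlier results concern orbit recovery, in which a vector is observed after random group transformations and added noise. For permutations of $m$ coordinates, invariants of degree $m$ are needed, and the sample complexity scales as the $2m$-th power of the noise level (Bandeira et al., 2023; Fan et al., 2023). Those results fix the vector and let the noise grow. In our problem the noise is far above the gap but far below the range of the vector, and the exponent turns out not to involve $m$. Han and Niles-Weed (2024) and Liang and Han (2025) bound divergences between permutation mixtures and their i.i.d. counterparts. We need a different quantity, the exponentially small distance between two nearby permutation mixtures.

Let $\sigma^2$ be the noise variance and put $L=\sigma/(\Delta\sqrt{n_s})$. We consider Gaussian models with known supports, in which every source is a permutation of the target. Our contributions are as follows.

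- **(i) A Lower Bound for All Estimators.** In the regime of Section 4.1, where $L\to\infty$, removing a fraction $p$ of the target-only risk requires $\exp\{(c(p)-o(1))L\}$ sources. The function $c$ is defined in (4).
- **(ii) A Matching Estimator.** In the same regime, averaged product statistics attain the exponent $c(p)$. This gives the limiting minimax risk and the critical gap $c(1)\sigma/(\sqrt{n_s}\log K)$.
- **(iii) Explicit Constants.** We prove $\sqrt\pi\,\zeta(3/2)\le c(1)\le2\pi$. We also give a finite-sample bound, in the associated sequence model, for a simple estimator based on polynomial roots.

Several ingredients have precedents. Kamen (1992) used symmetric polynomials to avoid data association in tracking. Schwartz and Oron (2012) gained optical resolution from the fact that an emitter contributes at most one photon at a time, a principle that also underlies our estimator. The link between separation and Fourier bandwidth is classical in super-resolution (Donoho, 1992). Our least favorable prior uses sine-wave crossings (Bar-David, 1974). Our use of permanents follows the capacity viewpoint of Gurvits (2008); see also Anari et al. (2021) for matrices with few distinct columns.

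Section 2 gives the model and defines $c$. Section 3 constructs the estimators, and Section 4 states the main theorems. All proofs are in the Supplementary Material at the end.

## 2 Preliminaries

### 2.1 Problem Setup

We observe a target sample of size $n_t$ and $K$ source samples of size $n_s$:

$$
\mathbf Y^{(t)}=\mathbf X^{(t)}\boldsymbol\beta+\boldsymbol\epsilon^{(t)},\qquad
\mathbf Y^{(k)}=\mathbf X^{(k)}\boldsymbol\theta^{(k)}+\boldsymbol\epsilon^{(k)},\quad k=1,\dots,K.\tag{2}
$$

The supports are known and inactive features have been deleted, so every coefficient vector lies in $\mathbb R^m$. Each $\boldsymbol\theta^{(k)}$ is an unknown permutation of $\boldsymbol\beta$, and $|\beta_i-\beta_j|\ge\Delta$ for $i\ne j$. The numbers $\sigma$ and $\Delta$ are known. We study

$$
\mathcal R=\frac{n_t}{m\sigma^2}\ \inf_{\hat{\boldsymbol\beta}}\ \sup\ \mathbb E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_2^2,
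$$

where the supremum is over all such vectors and permutations. Target-only least squares has normalized risk $1+o(1)$ under our conditions.

Section S.1 reduces (2) to the sequence model

$$
\mathbf Z_0=\boldsymbol\beta+\varepsilon\boldsymbol\xi_0,\qquad
\mathbf Z_k=\boldsymbol\theta^{(k)}+\boldsymbol\xi_k,\qquad
\min_{i\ne j}|\beta_i-\beta_j|\ge1/L.\tag{3}
$$

Here $\varepsilon^2=n_s/n_t$ and the $\boldsymbol\xi_k$ are independent $N(0,\mathbf I_m)$ vectors. The unit of length is the source standard error, and risks are normalized by $m\varepsilon^2$.

### 2.2 Notation

Let $\phi_v$ be the $N(0,v)$ density, extended to complex arguments, and put $\phi=\phi_1$. For measurable $f:\mathbb R\to\mathbb C$, define

$$
g_f(z)=\int f(t)\phi(t-z)\,dt,\qquad G_f(x)=\int|f(t)|^2\phi(t-x)\,dt.
$$

Let $\mathcal F$ be the class of $f$ with $0<G_f(x)<\infty$ for all real $x$. For $f\in\mathcal F$ the function $g_f$ is entire. Set

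$$
D_f(x)=\log\frac{G_f(x)}{|g_f(x)|^2}\ge0,\qquad
\mathcal E(f)=\int_{\mathbb R}D_f(x)\,dx,\qquad
y(f)=\inf\{|\operatorname{Im}z|:g_f(z)=0\},
$$

with $\inf\emptyset=\infty$. The exponent in our theorems is

$$
c(p)=\inf_{f\in\mathcal F}\big\{\mathcal E(f)+2\pi p\,y(f)\big\}\quad(0<p\le1),\qquad c(0)=0.\tag{4}
$$

The first term measures the variance of a product statistic built from $f$. The second measures how strongly that statistic damps high frequencies.

**Toy Example.** Take $f(t)=t-iy$ with $y\ge0$. Then $g_f(z)=z-iy$ and $G_f(x)=1+x^2+y^2$. Hence $y(f)=y$ and $\mathcal E(f)=2\pi(\sqrt{1+y^2}-y)$. Minimizing over $y$ gives the upper bound in the next proposition.

**Proposition 1.** *The function $c$ is continuous, concave and nondecreasing on $[0,1]$, and*

$$
\sqrt\pi\,\zeta(3/2)\,p\ \le\ c(p)\ \le\ 2\pi\sqrt{p(2-p)}.
$$

*For each $\ell\in[0,c(1))$, the equation $c(p)=\ell$ has a unique solution, denoted by $c^{-1}(\ell)$.*

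Here $\zeta$ is the Riemann zeta function, and $\sqrt\pi\,\zeta(3/2)=4.630\ldots$.

## 3 Method

A product $\prod_jf(Z_{kj}-x)$ is unchanged when the features of source $k$ are reordered. By independence, its mean is $\prod_jg_f(\beta_j-x)$. Such products can therefore be averaged over sources without any matching. We describe two estimators of this kind in model (3).

### 3.1 Averaging Polynomials

Form

$$
\hat Q(x)=\frac1K\sum_{k=1}^K\prod_{j=1}^m(x-Z_{kj}).
$$

Let $\hat{\boldsymbol\beta}_{\rm root}$ consist of the real parts of the roots of $\hat Q$, arranged in the same rank order as $\mathbf Z_0$.

**Proposition 2.** *Consider model (3) with any $m,K,L,\varepsilon$. Put $S_L=\sinh(\pi L)/(\pi L)$ and let $0<\eta\le1/8$. There is an event $\mathcal A$ such that*

$$
\mathbb P(\mathcal A^c)\le\frac{mL^2S_L^2}{\eta^2K}+me^{-1/(4\varepsilon^2L^2)},\qquad
\mathbb E\big[\|\hat{\boldsymbol\beta}_{\rm root}-\boldsymbol\beta\|_2^2\,\mathbb I_{\mathcal A}\big]\le\frac{S_L^2}{(1-4\eta)^2}\cdot\frac mK.
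$$

The average of $K$ aligned sources has risk $m/K$. On $\mathcal A$, the missing alignment thus costs a factor of about $S_L^2$ at most. This factor tends to one as $L\to0$ and never exceeds $e^{2\pi L}$.

### 3.2 General Product Statistics

Call $f\in\mathcal F$ *regular* if it has the following properties:

- it equals a nonzero constant near $+\infty$ and a nonzero constant near $-\infty$;
- $g_f$ has no real zero;
- $g_f$ has a zero in the upper half-plane.

For regular $f$, let $y_+$ be the least imaginary part of a zero in the upper half-plane. Put $\psi=g_f'/g_f$ and $\hat\psi(u)=\int\psi(x)e^{iux}dx$. For $p\in(0,1]$ define

$$
\Omega=\big\{\omega\in[-\pi p,\pi p]:\ |\hat\psi(L|\omega|)|\ge L^{-1}e^{-\pi pLy_+}\big\}.
$$

The algorithm below estimates the Fourier components of the error of $\mathbf Z_0$ on $\Omega$ and removes them.

**Algorithm 1 (Product correction).**

**Input:** $\mathbf Z_0,\dots,\mathbf Z_K$; a regular $f$; $p\in(0,1]$; $\lambda>0$.

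**Step 1.** For $x\in\mathbb R$, form
$$
S(x)=\frac{K^{-1}\sum_{k=1}^K\prod_jf(Z_{kj}-x)}{\prod_jg_f(Z_{0j}-x)}.
$$
Project $S(x)$ onto the disc $|z-1|\le1/2$, and let $\hat U(x)$ be the principal logarithm of the result. If $\hat U\notin L^2(\mathbb R)$, replace it by zero.

**Step 2.** For positive $\omega\in\Omega$, set
$$
\hat F(-\omega)=\frac1{\hat\psi(L\omega)}\int\hat U(x)e^{-iL\omega x}dx,\qquad\hat F(\omega)=\overline{\hat F(-\omega)},
$$
where the transform is taken in the $L^2$ sense.

**Step 3.** Compute
$$
\hat{\mathbf a}=\arg\min_{\mathbf a\in\mathbb R^m}\int_\Omega\Big|\hat F(\omega)-\sum_ja_je^{iL\omega Z_{0j}}\Big|^2d\omega+\lambda\|\mathbf a\|_2^2,
$$
and clip its entries at $\pm2\varepsilon\sqrt{\log m}$.

**Output:** $\mathbf Z_0+\hat{\mathbf a}$.

## 4 Theoretical results

### 4.1 Conditions

All limits are taken along a sequence of models (2) satisfying three conditions.

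**Condition 1 (Design and noise).** All design entries are $N(0,1)$, all noise entries are $N(0,\sigma^2)$, and they are mutually independent. Moreover, $m+\log K=o(n_s)$.

**Condition 2 (Separation).** $L\to\infty$, $m/L\to\infty$, and $n_t\Delta^2/(\sigma^2\log m)\to\infty$.

**Condition 3 (Number of sources).** $(\log K)/L\to\ell\in[0,\infty)$ and $\log(n_t/n_s)=o(L)$.

Condition 2 says that the target resolves the gap and no individual source does. When $\ell>0$, Condition 3 implies $Kn_s/n_t\to\infty$, so aligned sources would drive the normalized risk to zero.

The conditions allow polynomially many sources. One example is $L=\log m$, $n_s=m^2$, $n_t=\lceil L^4\rceil n_s$ and $K=\lceil m^\ell\rceil$.

### 4.2 Main Theorems

**Theorem 1 (Lower bound).** *Assume Conditions 1–3. If $p\in(0,1)$ and $\ell<c(p)$, then $\liminf\mathcal R\ge1-p$.*

**Remark 1.** The prior used in the proof may be translated and padded with zeros, and revealing the supports can only help an estimator. Theorem 1 therefore also holds for $m$-sparse vectors with unknown supports, in any ambient dimensions and under any lower bound on the nonzero coefficients. It also holds for larger classes that allow partial or many-to-many sharing.

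**Theorem 2 (Upper bound).** *Assume Conditions 1–3. If $p\in(0,1]$ and $\ell>c(p)$, then $\limsup\mathcal R\le1-p$. More precisely, for each $\delta>0$ there are fixed $f$ and $\lambda$ for which Algorithm 1 has worst-case normalized risk at most $1-p+\delta+o(1)$ in model (3).*

**Remark 2.** It matters that the products are formed within each source. Ordinary deconvolution estimates $\sum_je^{iu\beta_j}$ by $K^{-1}e^{u^2/2}\sum_{k,j}e^{iuZ_{kj}}$, with variance $m(e^{u^2}-1)/K$. At the frequency $u=\pi pL$, keeping this below $m$ takes $\log K$ of order $L^2$. Algorithm 1 needs only order $L$.

The two theorems and Proposition 1 give the limiting risk. For $\ell=0$, the upper bound comes from least squares.

**Corollary 1 (Exact limit).** *Under Conditions 1–3,*

$$
\mathcal R\longrightarrow\begin{cases}1-c^{-1}(\ell),&0\le\ell<c(1),\\0,&\ell>c(1).\end{cases}
$$

*In the first case the limit lies between $1-\ell/4.63$ and $\sqrt{1-(\ell/2\pi)^2}$.*

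**Remark 3.** In this regime, the sources make the risk negligible relative to target-only estimation once $\Delta$ exceeds

$$
\Delta_*=\frac{c(1)\,\sigma}{\sqrt{n_s}\,\log K}
$$

by a fixed factor. No estimator achieves this when $\Delta$ is below $\Delta_*$ by a fixed factor. When $\Delta=o(\Delta_*)$, the sources give no first-order improvement at all.

**Remark 4.** Our criterion is risk, whereas (1) was used to obtain exact agreement with an oracle estimator. We do not evaluate $c(1)$ in closed form or treat the boundary $\ell=c(1)$. The upper bounds use one-to-one sharing, and we make no claim about the running time of Algorithm 1.

## Supplementary Material

Constants $C$ may depend on quantities held fixed in the limit, and may change from line to line. We drop the subscript $f$ when it is clear.

### S.1 Reduction to the sequence model

The singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Condition 2 gives $n_t/n_s\to\infty$. By Condition 1 and a union bound, there is a sequence $\delta_n\to0$ such that, with probability tending to one, all $K+1$ sample Gram matrices have spectrum in $[1-\delta_n,1+\delta_n]$.

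Condition on such designs. The least-squares estimators are sufficient and Gaussian. For a sample of size $n$, the covariance lies between $\sigma^2\mathbf I/\{n(1+\delta_n)\}$ and $\sigma^2\mathbf I/\{n(1-\delta_n)\}$. By adding independent Gaussian noise, we can generate these estimators from the less noisy sequence model, and we can generate the noisier sequence model from them. After rescaling, both sequence models have the form (3), with the same $\varepsilon$ and with $L$ multiplied by $1+o(1)$.

Bayes risk lower bounds therefore pass from (3) to (2). For upper bounds, use target least squares on the exceptional designs. Its total risk is $m\sigma^2/(n_t-m-1)$, of which the good designs contribute at least $(1-o(1))m\sigma^2/n_t$. The exceptional designs thus contribute $o(m\sigma^2/n_t)$.

From now on we work in (3). The conditions become

$$
L\to\infty,\quad m/L\to\infty,\quad\varepsilon L\sqrt{\log m}\to0,\quad\log(1/\varepsilon)=o(L),\quad\log K=(\ell+o(1))L.
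$$

### S.2 Proofs of Propositions 1 and 2

Put $V=G-|g|^2$. For standard normal $\xi$ and complex $w$, the variable $e^{w\xi-w^2/2}$ has mean one and variance $e^{|w|^2}-1$. Also $g(x+w)=\mathbb E[f(x+\xi)e^{w\xi-w^2/2}]$. Cauchy–Schwarz gives

$$
|g(z)-g(x)|^2\le V(x)\big(e^{|z-x|^2}-1\big),\qquad x\in\mathbb R,\ z\in\mathbb C.\tag{5}
$$

**Proof of Proposition 1.** Suppose $g$ has a zero at distance $y$ from the real line. Taking $z$ in (5) to be this zero gives $G(x)/|g(x)|^2\ge(1-e^{-|z-x|^2})^{-1}$. Hence

$$
\mathcal E(f)\ge J(y):=-\int\log\big(1-e^{-x^2-y^2}\big)\,dx.
$$

Expanding the logarithm gives $J(0)=\sqrt\pi\,\zeta(3/2)$. The function $J$ is continuous at zero, and for $y>0$,

$$
-J'(y)=\int\frac{2y\,dx}{e^{x^2+y^2}-1}\le\int\frac{2y\,dx}{x^2+y^2}=2\pi.
$$

So $\mathcal E(f)+2\pi y\ge J(0)$, which proves $c(1)\ge J(0)$.

As an infimum of nondecreasing affine functions, $c$ is concave and nondecreasing, and hence continuous, on $(0,1]$. The toy example gives the upper bound and continuity at zero. Concavity gives $c(p)\ge pc(1)$. It also forces $c$ to increase strictly until it reaches $c(1)$. ∎

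**Proof of Proposition 2.** Index the $\beta_j$ in increasing order. Let $Q(x)=\prod_j(x-\beta_j)$ and $d_j=\hat Q(\beta_j)/Q'(\beta_j)$. Then $\mathbb Ed_j=0$ and

$$
\mathbb Ed_j^2=\frac1K\prod_{i\ne j}\Big(1+\frac1{(\beta_i-\beta_j)^2}\Big)\le\frac1K\prod_{r\ge1}\Big(1+\frac{L^2}{r^2}\Big)^2=\frac{S_L^2}K.
$$

Let $\mathcal A$ be the event that $\|\mathbf d\|_2\le\eta/L$ and $\mathbf Z_0$ has the correct ranks. Markov's inequality and a union bound over adjacent pairs give the bound on $\mathbb P(\mathcal A^c)$.

Both polynomials are monic, so Lagrange interpolation gives

$$
\frac{(x-\beta_j)\hat Q(x)}{Q(x)}=d_j+(x-\beta_j)\Big(1+\sum_{i\ne j}\frac{d_i}{x-\beta_i}\Big).
$$

If $|x-\beta_j|\le1/(2L)$, then $|x-\beta_i|\ge|i-j|/(2L)$. On $\mathcal A$, the sum is then at most $2L\|\mathbf d\|_2\,\pi/\sqrt3\le4\eta$ in absolute value. By the intermediate value theorem, $\hat Q$ has a root within $|d_j|/(1-4\eta)\le1/(4L)$ of $\beta_j$. These $m$ roots are distinct, so they are all the roots, and the risk bound follows. ∎

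### S.3 Proof of Theorem 1

We construct a prior that moves the coefficients only at high frequencies. We then show that a single source is exponentially insensitive to these moves.

#### The prior

Put $q=1-p$, and fix a small $\delta>0$ and a large $A$. Choose a smooth even function $0\le\chi\le1$ that vanishes outside $[-\pi q+\delta,\pi q-\delta]$ and equals one on $[-\pi q+2\delta,\pi q-2\delta]$. With $r=\lceil L\rceil$, define

$$
w_0(t)=\frac1{2\pi}\int\chi(\omega)e^{i\omega t}d\omega,\qquad
w(t)=w_0(t)\Big(\frac{\sin(\delta t/r)}{\delta t/r}\Big)^r,\qquad\kappa=w_0(0).
$$

Then $\kappa\ge q-\delta$, and Parseval's identity gives $\sum_{j\in\mathbb Z}w_0(j)^2\le\kappa$. Two integrations by parts and the bound $|\sin z/z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$ yield

$$
|w(t)|\le\frac{Ce^{\pi q|\operatorname{Im}t|}}{(1+|t|)^2}\min\Big\{1,\Big(\frac{2L}{\delta|t|}\Big)^L\Big\},\qquad t\in\mathbb C.\tag{6}
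$$

For $\mathbf b\in[-A\varepsilon,A\varepsilon]^m$, let

$$
Q_{\mathbf b}(t)=\frac{\sin\pi t}\pi-L\sum_{j=1}^m(-1)^jb_j\,w(t-j).
$$

The second term is $O(\varepsilon L\,e^{\pi q|\operatorname{Im}t|})$, and $\varepsilon L\to0$. Therefore

$$
|Q_{\mathbf b}(t)|\ge C^{-1}e^{\pi|\operatorname{Im}t|}\qquad\text{when }\operatorname{dist}(t,\mathbb Z)\ge1/4.\tag{7}
$$

By Rouché's theorem, $Q_{\mathbf b}$ has exactly one zero $t_i$ within $1/4$ of each integer $i$, and no other zeros. Each $t_i$ is real by conjugate symmetry. Moreover, $t_i=i+O(\varepsilon L)$ and $Q_{\mathbf b}'(t_i)=(-1)^i+O(\varepsilon L)$.

Set $\beta_i(\mathbf b)=t_i/L$ for $1\le i\le m$. These values have gaps at least $(1-C\varepsilon L)/L$. Running the construction with $(1-C\varepsilon L)L$ in place of $L$ restores the gap required in (3) and changes none of our limits, so we keep the notation $L$.

Implicit differentiation gives

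$$
\frac{\partial\beta_i}{\partial b_j}=(-1)^{i+j}w(t_i-j)\{1+O(\varepsilon L)\}.
$$

On the real line, $|w|\le|w_0|$ and $|w_0'(t)|\le C(1+|t|)^{-2}$. Hence, uniformly in $\mathbf b$ and $j$,

$$
\frac{\partial\beta_j}{\partial b_j}=\kappa+o(1),\qquad\sum_i\Big(\frac{\partial\beta_i}{\partial b_j}\Big)^2\le\kappa+o(1).\tag{8}
$$

Put $C_0=4/\delta$. If $\mathbf b$ and $\mathbf b'$ differ only in coordinate $j$, then (6) gives, for every $R\ge1$,

$$
\sum_{|i-j|>RL}|\beta_i(\mathbf b)-\beta_i(\mathbf b')|\le C(C_0/R)^L.\tag{9}
$$

Draw the $b_j$ independently from the density $(A\varepsilon)^{-1}\cos^2\{\pi b/(2A\varepsilon)\}$ on $[-A\varepsilon,A\varepsilon]$. Draw the source permutations independently and uniformly. Write $\mathsf P_{\mathbf b}$ for the law of one source given $\mathbf b$, and $H$ for the Hellinger distance. Let $B=\min(\log L,\sqrt{m/L})$, so that $B\to\infty$ and $BL=o(m)$.

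**Lemma 1.** *Fix $0<\gamma<c(p)$. For all large $L$,*
$$
H^2(\mathsf P_{\mathbf b},\mathsf P_{\mathbf b'})\le e^{-\gamma L}
$$
*whenever $\mathbf b$ and $\mathbf b'$ differ only in one coordinate $j$ with $BL<j\le m-BL$.*

#### Lemma 1 implies Theorem 1

Choose $\gamma\in(\ell,c(p))$. Fix $j$ as in the lemma, and reveal all $b_i$ with $i\ne j$. We may clip any estimator of $\beta_j$ to $j/L\pm C\varepsilon$, so that its loss is $O(\varepsilon^2)$.

Since $Ke^{-\gamma L}\to0$, the joint law of the sources is within total variation $o(1)$ of their law at $b_j=0$. Substituting the latter law changes the risk by $o(\varepsilon^2)$. After the substitution, only $\mathbf Z_0$ depends on $b_j$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $\beta_j$ from below by

$$
\frac{(\mathbb E\,\partial\beta_j/\partial b_j)^2}{\mathbb EI(b_j)+I_{\rm prior}}.
$$

Here the Fisher information of the data is $I(b_j)=\varepsilon^{-2}\sum_i(\partial\beta_i/\partial b_j)^2$, and that of the prior is $I_{\rm prior}=\pi^2/(A\varepsilon)^2$. By (8), the risk for $\beta_j$ is at least

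$$
\varepsilon^2\Big\{\frac{\kappa^2}{\kappa+\pi^2/A^2}-o(1)\Big\}.
$$

Sum over the $m-o(m)$ admissible indices. Then let $A\to\infty$ and $\delta\to0$. ∎

#### Proof of Lemma 1

Call a quantity *negligible* if it is $O(e^{-CL})$ for every $C$.

**Step 1: Localization and discretization.** Let $W=\{i:|i-j|\le BL\}$ and $n=|W|\le3L\log L$. Reveal the labels of the source coordinates outside $W$. By (9), those coordinates make a negligible contribution to $H^2$.

It remains to compare the unordered observations in $W$. After a translation, their means under the two hypotheses are

$$
x_i=\beta_i(\mathbf b)-j/L,\qquad x_i'=\beta_i(\mathbf b')-j/L.
$$

Both equal $(i-j+o(1))/L$. All sums and products over $i$ below run over $W$.

Put $h=L^{-2/3}$, $v=1-L^{-1/6}$, and $\mu_x(t)=h\phi_v(t-x)$ for $t\in h\mathbb Z$. Poisson summation gives $\sum_th\phi_s(t-x)=1+O(e^{-2\pi^2s/h^2})$, uniformly in real $x$ and $s\ge h^2$. Apply this with $s=v$ and, after completing the square, with $s=v(1-v)$. For real $x,z$ we obtain

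$$
\sum_t\mu_x(t)=1+O(e^{-L^{7/6}}),\qquad
\sum_t\mu_x(t)\phi_{1-v}(z-t)=\phi(z-x)\{1+O(e^{-L^{7/6}})\}.
$$

Up to negligible total variation, the observations can thus be generated by drawing a lattice point from each $\mu_{x_i}$ and adding $N(0,1-v)$ noise.

Let $\nu=(\nu_t)$ be the vector of counts of these lattice points. Define its mass $P(\nu)$ by

$$
\prod_i\sum_t\mu_{x_i}(t)f_t=\sum_\nu P(\nu)\prod_tf_t^{\nu_t},
$$

and define $P'(\nu)$ in the same way from the $x_i'$. The total masses differ negligibly from one. By data processing, it suffices to bound $\sum_\nu(\sqrt{P(\nu)}-\sqrt{P'(\nu)})^2$.

Call $\nu$ *typical* if $\sum_t\nu_tt^2\le L^{7/6}$. We have $\sum_t\mu_x(t)e^{t^2/4}\le Ce^{x^2/2}$ and $nB^2=O(L\log^3L)$. A Chernoff bound shows that the atypical counts have negligible mass under both $P$ and $P'$.

A typical $\nu$ occupies at most $2L^{5/6}+1$ sites with $|t|\le L^{1/6}$, and at most $L^{5/6}$ other sites. So it occupies at most $N_0=4L^{5/6}$ sites, all among the at most $3L^{5/4}$ sites with $|t|\le L^{7/12}$. The number of typical $\nu$ is therefore at most $\{3L^{5/4}(n+1)\}^{N_0}=e^{o(L)}$.

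**Step 2: Reduction to product statistics.** For a nonzero, finitely supported complex sequence $(f_t)$, put

$$
g(z)=\sum_t\mu_z(t)f_t,\qquad G(x)=\sum_t\mu_x(t)|f_t|^2.
$$

Let $\Gamma$ be the supremum, over all such sequences, of

$$
\frac{\big|\prod_ig(x_i')-\prod_ig(x_i)\big|^2}{\prod_iG(x_i)}.\tag{10}
$$

Fix a typical $\nu$ and positive numbers $u_t$ on its support. Cauchy's coefficient estimate on the torus $|f_t|^2=u_t$ gives

$$
|P'(\nu)-P(\nu)|^2\le\Gamma\,\Phi(\mathbf u),\qquad
\Phi(\mathbf u)=\frac{\prod_i\sum_t\mu_{x_i}(t)u_t}{\prod_tu_t^{\nu_t}}.\tag{11}
$$

Consider the positive $n\times n$ matrix in which the column $(\mu_{x_i}(t))_i$ appears $\nu_t$ times. Its permanent is $P(\nu)\prod_t\nu_t!$. By Sinkhorn (1964), there are positive row factors $r_i$ and column factors $s_t$ that make it doubly stochastic. Equal columns necessarily receive equal factors.

Take $u_t=\nu_ts_t$, so that $\sum_t\mu_{x_i}(t)u_t=1/r_i$. Every doubly stochastic $n\times n$ matrix has permanent at least $n!/n^n$ (Egorychev, 1981; Falikman, 1981). Hence

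$$
P(\nu)\ge\Big[\frac{n!}{\prod_t\nu_t!}\prod_t\Big(\frac{\nu_t}n\Big)^{\nu_t}\Big]\Phi(\mathbf u)\ge(n+1)^{-N_0}\Phi(\mathbf u).\tag{12}
$$

The last inequality holds because the bracket is the largest point probability of a multinomial law with at most $(n+1)^{N_0}$ outcomes.

Combining (11) and (12) gives

$$
\big(\sqrt{P'(\nu)}-\sqrt{P(\nu)}\big)^2\le\frac{|P'(\nu)-P(\nu)|^2}{P(\nu)}\le(n+1)^{N_0}\Gamma.
$$

Summing over typical $\nu$ shows that $H^2\le e^{o(L)}\Gamma$ plus a negligible term. It remains to prove that, for every $0<\gamma<c(p)$, we have $\Gamma\le e^{-\gamma L}$ for all large $L$, uniformly in $\mathbf b,\mathbf b',j$.

**Step 3: A limiting function.** Suppose this fails for some $\gamma$. Along a subsequence there are then $\mathbf b,\mathbf b',j$ and sequences $f_L$, with transforms $g_L$ and $G_L$, for which (10) exceeds $e^{-\gamma L}$.

For real $x$ and complex $z$,

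$$
\frac{|\phi_v(t-z)|^2}{\phi_v(t-x)}=e^{|z-x|^2/v}\,\phi_v(t+x-2\operatorname{Re}z).\tag{13}
$$

By Cauchy–Schwarz,

$$
|g_L(z)|^2\le\{1+O(e^{-L})\}\,e^{|z-x|^2/v}\,G_L(x).\tag{14}
$$

Define

$$
D_i=\log\frac{G_L(x_i)}{|g_L(x_i)|^2},\qquad D_i'=\log\frac{G_L(x_i)}{|g_L(x_i')|^2}.
$$

By (14), both are at least $-L^{-2}$, so their negative parts sum to $o(1)$. Our supposition implies

$$
\min\Big(\sum_iD_i,\ \sum_iD_i'\Big)\le\gamma L+\log4.\tag{15}
$$

Hence some $i_0$ with $0\le i_0-j\le L$ satisfies $\min(D_{i_0},D'_{i_0})\le\gamma+1$. Scale $f_L$ so that $G_L(x_{i_0})=1$, and extend it to a step function on the cells $[t,t+h)$.

These step functions are bounded in $L^2$ on every compact interval. Along a further subsequence, they converge weakly on every compact interval to some $f$, and $x_{i_0}\to x_*$. Weak lower semicontinuity gives

$$
\liminf G_L(x^{(L)})\ge G_f(x)\qquad\text{whenever }x^{(L)}\to x.
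$$

In particular $G_f(x_*)\le1$, so $g_f$ is well defined and entire.

By (13) and Cauchy–Schwarz, the contribution of $|t|>R$ to $g_L(z)$ tends to zero as $R\to\infty$, uniformly in $L$ and locally uniformly in $z$. The same holds for $g_f$. Weak convergence then gives $g_L\to g_f$ pointwise, and the bound (14) makes the convergence locally uniform. Since $|g_f(x_*)|^2\ge e^{-\gamma-1}$, the zeros of $g_f$ are isolated.

Apply Fatou's lemma to the step function that equals $D_i$ on $[(i-j)/L,(i-j+1)/L)$, and likewise for $D_i'$. This gives

$$
\liminf\frac1L\sum_iD_i\ge\mathcal E(f),\qquad\liminf\frac1L\sum_iD_i'\ge\mathcal E(f).\tag{16}
$$

By (15), $\mathcal E(f)\le\gamma$. So $G_f$ is finite almost everywhere. It is then finite everywhere, because $e^{x^2/2}G_f(x)$ is convex. Thus $f\in\mathcal F$.

Since $\mathcal E(f)\le\gamma<c(p)$, definition (4) shows that $y(f)>0$ and that we can fix $y$ with

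$$
0<y<y(f),\qquad\mathcal E(f)+2\pi py>\gamma.\tag{17}
$$

**Step 4: A contour integral.** Fix $R\ge1$ with $(C_0/R)^2<e^{-\gamma-1}$. Let $x_i''=x_i'$ if $|i-j|\le RL$, and $x_i''=x_i$ otherwise. Cauchy's derivative estimate and (14) give $|g_L(x_i')-g_L(x_i)|\le C|x_i'-x_i|\,G_L(x_i)^{1/2}$. Changing one factor at a time and using (9), we get

$$
\frac{|\prod_ig_L(x_i')-\prod_ig_L(x_i'')|^2}{\prod_iG_L(x_i)}\le C(C_0/R)^{2L}=o(e^{-\gamma L}).\tag{18}
$$

Let $\mathcal C$ be the rectangle with sides $\operatorname{Im}z=\pm y$ and $\operatorname{Re}z=\pm(\lfloor RL\rfloor+1/2)/L$. Because $y<y(f)$, for large $L$ the function $g_L$ has no zero on or inside $\mathcal C$, and $g_L'/g_L$ is uniformly bounded there. Put

$$
\Psi(z)=\frac{Q_{\mathbf b'}(j+Lz)}{Q_{\mathbf b}(j+Lz)}=1+\frac{(-1)^jL(b_j-b_j')\,w(Lz)}{Q_{\mathbf b}(j+Lz)}.
$$

Inside $\mathcal C$, the zeros of $Q_{\mathbf b'}(j+Lz)$ and $Q_{\mathbf b}(j+Lz)$ are, respectively, the $x_i'$ and the $x_i$ with $|i-j|\le RL$. By (6) and (7), we have $|\Psi-1|\le Ce^{-\pi pLy}$ on the horizontal sides and $|\Psi-1|\le C(C_0/R)^L$ on the vertical sides.

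The argument principle and integration by parts give

$$
\sum_{|i-j|\le RL}\{\log g_L(x_i')-\log g_L(x_i)\}
=-\frac1{2\pi\sqrt{-1}}\oint_{\mathcal C}\frac{g_L'}{g_L}\log\Psi\,dz
=O\big(e^{-\pi pLy}+(C_0/R)^L\big).
$$

Exponentiating, and then using (16) and (17), we find

$$
\frac{|\prod_ig_L(x_i'')-\prod_ig_L(x_i)|^2}{\prod_iG_L(x_i)}\le Ce^{-\sum_iD_i}\big\{e^{-2\pi pLy}+(C_0/R)^{2L}\big\}=o(e^{-\gamma L}).
$$

Together with (18), this contradicts the choice of $f_L$. ∎

### S.4 Proof of Theorem 2

**Lemma 2.** *If $p\in(0,1]$ and $c(p)<\ell$, then some regular $f$ satisfies $\mathcal E(f)+2\pi py_+<\ell$.*

*Proof.* Choose $f\in\mathcal F$ and a zero $z_0$ of $g=g_f$ with $\mathcal E(f)+2\pi p|\operatorname{Im}z_0|<\ell$. Put $r(x)^2=V(x)/|g(x)|^2$. Since $\int\log(1+r^2)<\infty$, there are points $x_k\in[k,k+1]$ with $r(x_k)\to0$ as $|k|\to\infty$.

By (5), $g(x)/g(x_k)\to1$ uniformly over $|x-x_k|\le2$. Chaining these comparisons, we find $R_0$ such that $g$ has no real zero outside $(-R_0,R_0)$ and

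$$
|g(R)|\le Ce^{R-x}|g(x)|\qquad(R\ge R_0,\ x\le R,\ |x|\ge R_0).\tag{19}
$$

Take $R=x_k$ with $k\to+\infty$. Let $f_R$ equal $f$ on $(-\infty,R]$ and the constant $g(R)$ on $(R,\infty)$. Write $\|\cdot\|_x$ for the norm of $L^2(\phi(t-x)\,dt)$. When $t$ and $x$ lie on opposite sides of $R$, we have $\phi(t-x)\le\phi(t-R)e^{-(R-x)^2/2}$. Therefore the quantity

$$
r(R)\,|g(R)|\,e^{-(R-x)^2/4}\tag{20}
$$

bounds $\|f_R-f\|_x$ for $x\le R$, and bounds $\|f_R-g(R)\|_x$ for $x\ge R$.

In general, $\|f_1-f_2\|_x\le\eta|g_{f_2}(x)|$ with $\eta\le1/2$ implies $|D_{f_1}(x)-D_{f_2}(x)|\le C\eta$. Apply this with $f_2=f$ for $x\le R$, and with $f_2\equiv g(R)$ for $x\ge R$. By (19) and (20),

$$
\int_{|x|\ge R_0}D_{f_R}\le\int_{|x|\ge R_0}D_f+O(r(R)).
$$

The same bounds show that $G_{f_R}\to G_f$ locally uniformly on $\mathbb R$ and $g_{f_R}\to g$ locally uniformly on $\mathbb C$. The integral of $D_{f_R}$ over $[-R_0,R_0]$ then converges to that of $D_f$. To see this, factor out the finitely many nearby zeros, which converge by Hurwitz's theorem, and note that $z\mapsto\int_{-R_0}^{R_0}\log|x-z|\,dx$ is continuous.

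Thus truncation raises $\mathcal E$ arbitrarily little and leaves a zero arbitrarily close to $z_0$. Truncate on the left in the same way.

Next add a small constant $a$ with $-a\notin g(\mathbb R)$. This is possible because a smooth curve has planar measure zero, and it removes all real zeros. It leaves $V$ unchanged. Now $V$ has Gaussian tails and $|g|$ is bounded below outside a compact set, so $\mathcal E$ and the chosen zero again change arbitrarily little. Finally, conjugate $f$ if that zero lies in the lower half-plane. ∎

Fix such an $f$. The function $D_f$ is continuous and is $O(e^{-x^2/4})$. In every horizontal strip, as $\operatorname{Re}z\to\pm\infty$, $g$ tends to nonzero constants and $g'(z)=O(e^{-(\operatorname{Re}z)^2/4})$. In particular, each strip contains finitely many zeros. All estimates below are uniform over the parameters of (3).

**Step 1: The set $\Omega$ has measure $2\pi p-o(1)$.** Shift the contour defining $\hat\psi$ to just above height $y_+$. As $u\to+\infty$,

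$$
e^{uy_+}\hat\psi(u)=T(u)+o(1),\qquad T(u)=2\pi i\sum_re^{iu\operatorname{Re}z_r},
$$

where the $z_r$ are the zeros at height $y_+$, listed with multiplicity.

The translates of $T$ lie in a compact subset of $C[0,1]$ consisting of nonzero analytic functions. Hence the measure of $\{|T|\le\eta\}$ in a unit interval tends to zero with $\eta$, uniformly over the interval. It follows that $e^{uy_+}|\hat\psi(u)|\ge1/L$ on $[0,\pi pL]$ outside a set of measure $o(L)$. This proves the claim.

**Step 2: Accuracy of $\hat F$.** Put $\mathbf a=\boldsymbol\beta-\mathbf Z_0$ and $\rho=2\varepsilon L\sqrt{\log m}\to0$. The event $\mathcal A=\{\|\mathbf a\|_\infty\le\rho/L\}$ has probability at least $1-2/m$. Because of the clipping, $\mathcal A^c$ contributes $o(m\varepsilon^2)$ to the risk. On $\mathcal A$ clipping only reduces the error, so we ignore it.

Condition on $\mathbf Z_0$ in $\mathcal A$, and define

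$$
U(x)=\sum_j\int_{Z_{0j}}^{\beta_j}\psi(t-x)\,dt,\qquad F(\omega)=\sum_j\int_{Z_{0j}}^{\beta_j}e^{iL\omega t}\,dt.
$$

Separation and the decay of $\psi$ give $\|U\|_\infty\le C\rho$. By independence,

$$
\mathbb ES(x)=e^{U(x)},\qquad
\mathbb E|S(x)e^{-U(x)}-1|^2=\frac1K\Big\{\exp\Big(\sum_jD_f(\beta_j-x)\Big)-1\Big\}.
$$

A half-open interval of length $1/L$ contains at most one $\beta_j$. Comparison with an upper Riemann sum therefore gives $\sum_jD_f(\beta_j-x)\le L(\mathcal E(f)+o(1))$.

Projection onto the disc followed by the logarithm is 2-Lipschitz, and it maps $e^{U(x)}$ to $U(x)$. Using $e^s-1\le se^s$ and integrating over $x$, we obtain

$$
\mathbb E\|\hat U-U\|_{L^2}^2\le CmK^{-1}e^{L(\mathcal E(f)+o(1))}.
$$

Fubini's theorem gives $\int U(x)e^{-iL\omega x}dx=\hat\psi(L\omega)F(-\omega)$. Also $F(\omega)=\overline{F(-\omega)}$. By Plancherel's identity and the definition of $\Omega$,

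$$
\mathbb E\|\hat F-F\|_{L^2(\Omega)}^2\le m\exp\{L(\mathcal E(f)+2\pi py_+-\ell+o(1))\}=o(m\varepsilon^2).\tag{21}
$$

**Step 3: Linearization.** For $\mathbf t\in\mathbb R^m$, define $\mathbf A_{\mathbf t}:\mathbb C^m\to L^2(\Omega)$ by $\mathbf A_{\mathbf t}\mathbf x=\sum_jx_je^{iL\omega t_j}$. For real numbers $\lambda_j$ with gaps at least one, Montgomery and Vaughan (1974) show that

$$
\int_{-\pi}^\pi\Big|\sum_jx_je^{i\omega\lambda_j}\Big|^2d\omega\le4\pi\|\mathbf x\|_2^2.
$$

Hence $\|\mathbf A_{\boldsymbol\beta}\|\le2\sqrt\pi$. Expanding $e^{iL\omega(t_j-\beta_j)}$ in a power series gives $\|\mathbf A_{\mathbf t}-\mathbf A_{\boldsymbol\beta}\|\le2\sqrt\pi(e^{\pi\rho}-1)$ whenever $\|\mathbf t-\boldsymbol\beta\|_\infty\le\rho/L$. Since $F=\int_0^1\mathbf A_{\mathbf Z_0+s\mathbf a}\,\mathbf a\,ds$, it follows that $\|F-\mathbf A_{\boldsymbol\beta}\mathbf a\|\le C\rho\|\mathbf a\|_2$.

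The ridge solution is $\hat{\mathbf a}=(\mathbf A_{\mathbf Z_0}^*\mathbf A_{\mathbf Z_0}+\lambda\mathbf I)^{-1}\mathbf A_{\mathbf Z_0}^*\hat F$. It is real by the symmetry of $\Omega$ and $\hat F$. With the deterministic matrix $\mathbf M=\mathbf A_{\boldsymbol\beta}^*\mathbf A_{\boldsymbol\beta}$, the bounds above give

$$
\|\mathbf a-\hat{\mathbf a}-\lambda(\mathbf M+\lambda\mathbf I)^{-1}\mathbf a\|_2\le C_\lambda\big(\rho\|\mathbf a\|_2+\|\hat F-F\|\big).
$$

Now average over $\mathbf a\sim N(0,\varepsilon^2\mathbf I)$ and use (21). The risk is at most

$$
\varepsilon^2\operatorname{tr}\{\lambda^2(\mathbf M+\lambda\mathbf I)^{-2}\}+o(m\varepsilon^2).\tag{22}
$$

**Step 4: Counting eigenvalues.** We use the following theorem of Kahane (1957) and Beurling (1989). Suppose a real sequence $(\lambda_j)$ has gaps bounded away from zero, and

$$
\limsup_{R\to\infty}\ \sup_x\ R^{-1}\#\{j:\lambda_j\in[x,x+R]\}<p.
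$$

Then there is $c_*>0$ such that, for all finitely supported $\mathbf x$,

$$
\int_{-\pi p}^{\pi p}\Big|\sum_jx_je^{i\omega\lambda_j}\Big|^2d\omega\ge c_*\|\mathbf x\|_2^2.
$$

Fix $p'\in(0,p)$. A single $c_*$ works for all finite sets that have gaps at least one and at most $p'R+2$ points in every interval of length $R$. Otherwise, take such sets with constants tending to zero and place translates of them in a row, separated by gaps $2/p'$. Their union obeys the same two restrictions and contradicts the theorem.

Among the numbers $L\beta_j$, select those with ranks $\lceil k/p'\rceil$ for $1\le k\le\lfloor p'm\rfloor$. They obey both restrictions. By eigenvalue interlacing, the Gram matrix of all $m$ exponentials on $[-\pi p,\pi p]$ has at least $\lfloor p'm\rfloor$ eigenvalues that are at least $c_*$.

By Step 1, this Gram matrix exceeds $\mathbf M$ by a positive semidefinite matrix of trace $o(m)$. Hence $\mathbf M$ has at least $p'm-o(m)$ eigenvalues that are at least $c_*/2$. The bound (22) is therefore at most

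$$
m\varepsilon^2\{1-p'+4\lambda^2/c_*^2+o(1)\}.
$$

Choose $p'$ close to $p$, and then choose $\lambda$ small. ∎
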